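\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\def\ra{\rangle}
\def\la{\langle}
\def\ve{\varepsilon}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\ox{\bar{x}}
\def\emp{\emptyset}
\def\al{\alpha}
\def\h{\hfill$\square$\medskip}
\def\ri{{\rm ri}}
\def\iri{{\rm iri}}
\def\qri{{\rm qri}}
\def\co{{\rm co}}
\def\dens{{\rm dens}}
\def\Hat{\widehat}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf Sequential Normal Compactness and Relative Interiors in Banach Spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\small{\bf Abstract.} We determine the Banach spaces in which every closed sequentially normally compact (SNC) set is compactly epi-Lipschitzian: they are exactly the Asplund spaces with weak$^*$ angelic dual ball. For convex sets the answer involves Corson's property (C) instead. Every closed convex SNC set is quasi-regular, but every Banach space without (C) contains a closed convex SNC cone whose quasi-relative interior is empty. A countable variant of SNC yields an exact characterization of (C). For SNC itself, the corresponding characterization in spaces of density $\aleph_1$ is independent of ZFC.}

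\section{Introduction}

Separation theorems and subdifferential calculus in infinite dimensions need a substitute for the relative interior points that convex sets in $\R^n$ always have. One substitute is the {\em quasi-relative interior} of Borwein and Lewis \cite{bl}. Another is the {\em compactly epi-Lipschitzian} (CEL) property of Borwein and Str\'ojwas \cite{bs}. It applies to arbitrary sets, and for closed convex sets it means nonempty relative interior together with finite codimension \cite{blm}. The calculus of variational analysis \cite{m} rests on a weaker dual condition, {\em sequential normal compactness} (SNC), which forbids sequences of unit normals to converge weak$^*$ to zero. This paper asks how much geometry the sequential condition carries.

Cuong, Mordukhovich and Nam \cite{cmn} extended Rockafellar's formula for relative interiors of convex graphs to {\em quasi-regular} sets, those whose quasi-relative and intrinsic relative interiors agree. They proved that a closed convex SNC subset of a Hilbert space is quasi-regular if its intrinsic relative interior is nonempty \cite[Theorem~3.8(d)]{cmn}. This result, like the description of convex SNC sets in \cite[Theorem~1.21]{m}, assumes an interior point of some kind. We want to know in which spaces SNC {\em produces} such a point and, without convexity, in which spaces it implies CEL.

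The best results known to us are due to Fabian and Mordukhovich \cite{fm}; see also \cite[Remark~1.27]{m}. They compared SNC with its version for nets, {\em topological normal compactness} (TNC), which Ioffe \cite{io} had shown to be equivalent to CEL in Asplund spaces. They proved that SNC and TNC agree in a class of spaces containing the weakly compactly generated (WCG) ones, and differ when the dual ball is not weak$^*$ sequentially compact. They also gave a counterexample in a particular smooth Asplund space. Earlier, Borwein and Fitzpatrick \cite{bf} had compared sequential and topological limiting subdifferentials, with positive results in WCG spaces.

Our first main result closes the gap between these sufficient and necessary conditions. {\em Every closed SNC subset of a Banach space $X$ is CEL if and only if $X$ is Asplund and its dual ball is weak$^*$ angelic} (Theorem~\ref{main1}). Angelicity alone is equivalent to the agreement of SNC and TNC, and also to the weak$^*$ closedness of the limiting subdifferentials of all Lipschitz functions (Theorem~\ref{angel}). Sufficiency is a short step from the earlier work. The substance is necessity, which requires a counterexample in every space outside the class.

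Our second main result concerns convex sets. {\em Every Banach space without Corson's property} (C) {\em contains a closed convex SNC cone with empty quasi-relative interior} (Theorem~\ref{main2}). The cone contains a translate of every bounded countable set, so a failure of (C) is always witnessed by the translates of a single cone. If limits are replaced by cluster points in the definition of SNC, then (C) is necessary and sufficient for all closed convex sets with the resulting property to have relative interior points. For SNC itself we do not obtain an exact description in the convex case. We show instead that the sufficiency of (C) in spaces of density $\aleph_1$ cannot be decided in ZFC (Corollary~\ref{indep}).

Section~2 collects definitions and quoted results. Section~3 removes both the Hilbert space and the interior point from the theorem of \cite{cmn} mentioned above. Section~4 treats arbitrary closed sets, Section~5 treats property (C), and Section~6 proves the independence result.

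\section{Preliminaries}

Throughout, $X\ne\{0\}$ is a real Banach space of density $\dens(X)$, and $\B,\B^*$ are the closed unit balls of $X,X^*$. {\em Topological notions in $X^*$ refer to the weak$^*$ topology unless stated otherwise}. A {\em null} sequence in $X^*$ is one that converges weak$^*$ to zero, and $Z^\perp$ is the annihilator of $Z\subset X$. The ball $\B^*$ is {\em angelic} if each point in the closure of a set $A\subset\B^*$ is the limit of a sequence in $A$. The space $X$ is {\em Asplund} if its separable subspaces have separable duals. It has {\em property} (C) if a family of closed convex subsets of $X$ has a common point whenever each countable subfamily does.

For a convex set $\Omega$, let $\ri(\Omega)$ be its interior relative to its closed affine hull. The sets $\iri(\Omega)$ and $\qri(\Omega)$ consist of those $x\in\Omega$ for which the conic hull of $\Omega-x$, respectively its closure, is a subspace. We call $\Omega$ {\em quasi-regular} if $\iri(\Omega)=\qri(\Omega)$. One has $\ri(\Omega)\subset\iri(\Omega)\subset\qri(\Omega)$, and $\Omega$ is quasi-regular if $\ri(\Omega)\ne\emp$. A point $x\in\Omega$ lies in $\qri(\Omega)$ exactly when the normal cone $N(x;\Omega)$ is a subspace. See \cite[Section~3]{cmn} for these facts.

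For arbitrary $\Omega\subset X$, $x\in\Omega$ and $\ve\ge0$, the set of {\em $\ve$-normals} is
\[
\Hat N_\ve(x;\Omega):=\Big\{x^*\in X^*\;\Big|\;\limsup_{u\to x,\;u\in\Omega}\frac{\la x^*,u-x\ra}{\|u-x\|}\le\ve\Big\}.
\]
It depends only on the part of $\Omega$ near $x$ and shrinks when $\Omega$ is enlarged. For convex $\Omega$ it equals $N(x;\Omega)+\ve\B^*$. Call $v\in X$ {\em feasible} at $x$ if $x+tv\in\Omega$ for all small $t>0$. Then
\begin{equation}\label{feas}
\la x^*,v\ra\le\ve\|v\|\quad\mbox{whenever }x^*\in\Hat N_\ve(x;\Omega)\mbox{ and }v\mbox{ is feasible at }x.
\end{equation}
We consider the following set in the product of the usual, norm and weak$^*$ topologies:
\[
G(\Omega):=\big\{(\ve,x,x^*)\in[0,\infty)\times\Omega\times X^*\;\big|\;x^*\in\Hat N_\ve(x;\Omega),\;\|x^*\|=1\big\}.
\]

\begin{Definition}{\bf(normal compactness properties).}\label{def} A closed set $\Omega$ is, at $\ox\in\Omega$:\\[1ex]
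{\rm(a)} {\sc sequentially normally compact} {\rm(SNC)} if no sequence in $G(\Omega)$ converges to $(0,\ox,0)$;\\
{\rm(b)} {\sc countably normally compact} {\rm(CNC)} if no countable subset of $G(\Omega)$ has $(0,\ox,0)$ in its closure;\\
{\rm(c)} {\sc topologically normally compact} {\rm(TNC)} if $(0,\ox,0)$ is not in the closure of $G(\Omega)$;\\
{\rm(d)} {\sc compactly epi-Lipschitzian} {\rm(CEL)} if there are a compact set $C\subset X$, a neighborhood $U$ of $\ox$ and $\gamma>0$ such that
\begin{equation}\label{cel}
(\Omega\cap U)+t\B\subset\Omega+tC\quad\mbox{for all }t\in(0,\gamma).
\end{equation}
If no point is named, the set is nonempty and has the property at each of its points.
\end{Definition}

Up to normalization, (a), (c) and (d) are the usual definitions \cite{fm,m}, while (b) is introduced here. Inclusion \eqref{cel} gives $1\le\max_{v\in C}\la x^*,v\ra+\ve(1+\max_{v\in C}\|v\|)$ for $(\ve,x,x^*)\in G(\Omega)$ with $x\in U$. Bounded weak$^*$ convergent nets converge uniformly on $C$, and therefore
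\begin{equation}\label{chain}
{\rm CEL}\Longrightarrow{\rm TNC}\Longrightarrow{\rm CNC}\Longrightarrow{\rm SNC}.
\end{equation}

For a Lipschitz function $f\colon X\to\R$, put
\[
\Hat\partial_\ve f(x):=\Big\{x^*\in X^*\;\Big|\;\liminf_{u\to x}\frac{f(u)-f(x)-\la x^*,u-x\ra}{\|u-x\|}\ge-\ve\Big\}.
\]
The {\em limiting subdifferential} $\partial f(\ox)$ consists of the limits of sequences $x_k^*\in\Hat\partial_{\ve_k}f(x_k)$ with $\ve_k\to0$ and $x_k\to\ox$. For convex $f$ it is the usual subdifferential, and $\Hat\partial_\ve f(x)=\partial f(x)+\ve\B^*$.

\begin{Theorem}{\bf(quoted results).}\label{known} The following hold.\\[1ex]
{\rm(a) (Borwein--Lucet--Mordukhovich \cite{blm})} A nonempty closed convex set $\Omega$ is CEL if and only if $0\in{\rm int}(\Omega+C)$ for some compact convex $C$. This holds if and only if $\ri(\Omega)\ne\emp$ and the affine hull of $\Omega$ is closed and of finite codimension.\\
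{\rm(b) (Ioffe \cite{io}; see \cite[Remark~1.27]{m})} In an Asplund space, a closed set that is TNC at a point is CEL at that point.\\
{\rm(c) (Pol \cite{pol})} $X$ has {\rm(C)} if and only if each point in the closure of a bounded convex set $A\subset X^*$ is in the closure of a countable subset of $A$. If $X$ has {\rm(C)}, so does $X\times\R$.\\
{\rm(d) (Talagrand \cite{tal})} If $\B^*$ maps continuously onto $[0,1]^{\omega_1}$, then $X$ contains an isomorphic copy of $\ell^1(\omega_1)$.\\
{\rm(e) (Shapirovski\u{\i}; see \cite[Chapter~3]{ju})} If a nonempty compact Hausdorff space does not map continuously onto $[0,1]^{\omega_1}$, then it has a point $p$ and nonempty open subsets $V_n$, $n\in\N$, such that each neighborhood of $p$ contains some $V_n$.\\
{\rm(f) (see \cite[Section~I.5]{dgz})} A Banach space $Y$ that is not Asplund has an equivalent norm $q$ such that, for some $\rho>0$,
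\begin{equation}\label{rough}
\limsup_{h\to0}\frac{q(y+h)+q(y-h)-2q(y)}{\|h\|}\ge\rho\quad\mbox{for all }y\in Y.
\end{equation}
\end{Theorem}

We also use three classical facts. The dual of an infinite-dimensional Banach space contains a null sequence of unit vectors (Josefson--Nissenzweig). A point in the weak closure of a subset of a Banach space is in the weak closure of a countable part of it (Kaplansky). For a probability measure $\mu$, every bounded operator from a subspace of $X$ into $L^\infty(\mu)$ extends to a bounded operator on $X$.

\section{Normal Compactness and Quasi-Relative Interiors}

Given a closed convex set $\Omega$ and $\ox\in\Omega$, put
\begin{equation}\label{S}
s(x^*):=\sup_{x\in\Omega}\la x^*,x-\ox\ra,\qquad S:=\big\{(x^*,r)\in X^*\times\R\;\big|\;\|x^*\|=1,\;s(x^*)\le r\le1\big\}.
\end{equation}
The function $s$ is nonnegative, sublinear and lower semicontinuous, and its zero set is $N(\ox;\Omega)$.

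\begin{Lemma}{\bf(normal compactness via support functions).}\label{supp} The set $\Omega$ fails to be SNC, CNC or TNC at $\ox$ if and only if $(0,0)$ is, respectively, the limit of a sequence in $S$, in the closure of a countable subset of $S$, or in the closure of $S$. None of these properties depends on $\ox$, and $\Omega$ is TNC if and only if it is CEL.
\end{Lemma}
{\bf Proof.} Given $(x^*,r)\in S$, the Br\o ndsted--Rockafellar theorem provides $x\in\Omega$ with $\|x-\ox\|\le\sqrt r$ and $x^*\in N(x;\Omega)+\sqrt r\,\B^*$. Thus $(\sqrt r,x,x^*)\in G(\Omega)$. Conversely, let $(\ve,x,x^*)\in G(\Omega)$ with $\ve<1$ and $\|x-\ox\|\le1$. There is a unit vector $u^*\in N(x;\Omega)$ with $\|u^*-x^*\|\le2\ve$, and then $(u^*,\|x-\ox\|)\in S$. These two assignments turn nets converging to $(0,0)$ into nets converging to $(0,\ox,0)$ and vice versa. This proves the three descriptions. They do not depend on $\ox$, since a change of $\ox$ adds a weak$^*$ continuous linear function to $s$.

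If $(0,0)\notin\overline S$, there are $\delta>0$ and a symmetric polytope $C\subset X$ with $s(x^*)+\max_{v\in C}\la x^*,v\ra\ge\delta$ for all unit $x^*$. By separation, the closed convex set $\Omega-\ox+C$ contains $\delta\B$. Hence $\Omega$ is CEL by Theorem~\ref{known}(a). The converse is in \eqref{chain}. \h

\begin{Theorem}{\bf(convex SNC sets are quasi-regular).}\label{dich} For a closed convex SNC subset $\Omega$ of a Banach space $X$, the following are equivalent:\\[1ex]
{\rm(a)} $\qri(\Omega)\ne\emp$.\\
{\rm(b)} $N(\ox;\Omega)\cap D^\perp=\{0\}$ for some $\ox\in\Omega$ and some countable $D\subset X$.\\
{\rm(c)} $\Omega$ is CEL.\\
{\rm(d)} $\ri(\Omega)\ne\emp$.\\[1ex]
In particular, every closed convex SNC set is quasi-regular.
\end{Theorem}
{\bf Proof.} (a)$\Longrightarrow$(b): For $\ox\in\qri(\Omega)$, the cone $N(\ox;\Omega)$ is a weak$^*$ closed subspace, hence the dual of a quotient of $X$. It contains no null sequence of unit vectors, so it is finite-dimensional by the Josefson--Nissenzweig theorem. Thus (b) holds with $D$ finite.

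(b)$\Longrightarrow$(c): If $\Omega$ is not CEL, then $(0,0)\in\overline S$. As $D$ is countable, we can choose unit vectors $x_k^*$ with $s(x_k^*)\to0$ and $\la x_k^*,v\ra\to0$ for all $v\in D$. Every cluster point of this sequence lies in $N(\ox;\Omega)\cap D^\perp=\{0\}$. By compactness of $\B^*$ the sequence is null, which contradicts SNC by Lemma~\ref{supp}.

Theorem~\ref{known}(a) gives (c)$\Longrightarrow$(d), and (d)$\Longrightarrow$(a) is clear. Consequently either $\ri(\Omega)\ne\emp$ or $\iri(\Omega)=\qri(\Omega)=\emp$, and $\Omega$ is quasi-regular in both cases. \h

It remains to decide when the second case can occur. Let us say that $X$ has {\em property} (R) if every closed convex SNC subset of $X$ has nonempty relative interior.

\begin{Corollary}{\bf(a sufficient condition for (R)).}\label{suff} If $X/Z$ has angelic dual ball for some separable closed subspace $Z$, then $X$ has {\rm(R)}.
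\end{Corollary}
{\bf Proof.} Let $\Omega$ be closed, convex and SNC, and let $\ox\in\Omega$. The set of unit vectors in $N(\ox;\Omega)\cap Z^\perp$ contains no null sequence. Since $\B^*\cap Z^\perp$ is angelic, its closure misses $0$. Hence there is a finite set $F\subset X$ annihilated by none of these vectors. Apply Theorem~\ref{dich}(b) to the union of $F$ and a countable dense subset of $Z$. \h

\section{Normal Compactness of Closed Sets}

Fix unit vectors $e\in X$ and $e^*\in X^*$ with $\la e^*,e\ra=1$. Put $Px:=x-\la e^*,x\ra e$, so that $\|P\|\le2$. The positive results follow from a standard diagonal argument.

\begin{Lemma}{\bf(diagonal sequences).}\label{diag} Let $\B^*$ be angelic, and let $A_1\supset A_2\supset\cdots$ be bounded subsets of $X^*$. Then every $z^*\in\bigcap_n\overline{A_n}$ is the limit of a sequence $x_k^*\in A_k$.
\end{Lemma}
{\bf Proof.} We may assume $z^*=0$. Consider the bounded set of all $x^*+2e^*/n$ with $n\in\N$, $x^*\in A_n$ and $|\la x^*,e\ra|\le1/n$. Its closure contains each $2e^*/n$ and hence $0$. So it contains a null sequence $x_k^*+2e^*/n_k$. The $k$th term is at least $1/n_k$ at $e$, whence $n_k\to\infty$ and $\{x_k^*\}$ is null. Pass to a subsequence with $n_k\ge k$. \h

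For the negative results we place copies of prescribed sets in small balls accumulating at the origin. Let $X$ be infinite-dimensional and let $I$ be a set with $|I|\le\dens(X)$. A maximal subset of $\B$ with mutual distances at least $1/2$ has dense linear span, hence cardinality at least $\dens(X)$. So we can choose $b_i\in\B$, $i\in I$, with $\|b_i-b_j\|\ge1/2$ for $i\ne j$. For $n\in\N$ and $i\in I$ put
\begin{equation}\label{balls}
c_{ni}:=4^{-n}(4e+b_i),\qquad r_n:=4^{-n}/8,\qquad B_{ni}:=c_{ni}+r_n\B.
\end{equation}
On $B_{ni}$ we have $2\cdot4^{-n}\le\la e^*,x\ra\le\|x\|\le6\cdot4^{-n}$, and distinct balls with the same $n$ are at least $4^{-n-1}$ apart. Thus every $x\ne0$ has a neighborhood meeting at most one of the balls.

Cutting a set down to a small region creates new normals. The next lemma uses a double cone as the region, which keeps the new normals away from zero in the weak$^*$ topology.

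\begin{Lemma}{\bf(gluing closed sets).}\label{glue} Let $\Lambda_i$, $i\in I$, be closed subsets of $X$ containing $0$. There is a closed set $\Omega$ containing $0$ such that:\\[1ex]
{\rm(a)} $\Omega$ coincides with $c_{ni}+\Lambda_i$ near $c_{ni}$, for all $n$ and $i$.\\
{\rm(b)} If $x\in\Omega$ and $x^*\in\Hat N_\ve(x;\Omega)$, then either $x^*\in\Hat N_\ve(u;\Lambda_i)$ for some $i\in I$ and $u\in\Lambda_i$, or
\begin{equation}\label{wall}
\|x^*\|\le3|\la x^*,e\ra|+4\ve.
\end{equation}
\end{Lemma}
{\bf Proof.} The functions $p_\pm(x):=\|Px\|\pm\la e^*,x\ra$ are $3$-Lipschitz and satisfy $p_\pm(x\pm te)=p_\pm(x)+t$. Hence $p_\pm$ is nondecreasing in each direction $b\pm3e$ with $b\in\B$. Let $p:=\max\{p_+,p_-\}$ and
\[
\Omega:=X\setminus\bigcup_{n,i}\Big(c_{ni}+\big(\{p<r_n\}\setminus\Lambda_i\big)\Big).
\]
The removed sets are open, and they lie in the respective balls $B_{ni}$ because $p\ge\|\cdot\|$. So $\Omega$ is closed, contains the half-space $\{e^*\le0\}$, and satisfies (a).

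By \eqref{feas}, estimate \eqref{wall} holds at $x$ if, for one choice of sign, all directions $b\pm3e$ with $b\in\B$ are feasible at $x$. This is so at $x=0$ and at interior points of $\Omega$. Near any other $x\in\Omega$, the set $\Omega$ coincides for some $n,i$ with
\[
c_{ni}+\big(\{p_+\ge r_n\}\cup\{p_-\ge r_n\}\cup\Lambda_i\big).
\]
If $u:=x-c_{ni}$ lies in one of the first two sets, we again get \eqref{wall}. Otherwise $u\in\Lambda_i$, and then $\Hat N_\ve(x;\Omega)\subset\Hat N_\ve(u;\Lambda_i)$. \h

\begin{Theorem}{\bf(when sequences suffice).}\label{angel} For a Banach space $X$, the following are equivalent:\\[1ex]
{\rm(a)} $\B^*$ is angelic.\\
{\rm(b)} A closed subset of $X$ that is SNC at a point is TNC at that point.\\
{\rm(c)} Every closed SNC subset of $X$ is TNC.\\
{\rm(d)} $\partial f(\ox)$ is weak$^*$ closed for every Lipschitz $f\colon X\to\R$ and every $\ox\in X$.
\end{Theorem}
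{\bf Proof.} Assume (a). To get (b), apply Lemma~\ref{diag} to the sets $A_n$ of unit $(1/n)$-normals at points within $1/n$ of the given point. To get (d), let $A_n$ be the union of the sets $\Hat\partial_{1/n}f(x)$ over $\|x-\ox\|\le1/n$. These sets are bounded, and the lemma gives $\partial f(\ox)=\bigcap_n\overline{A_n}$. Clearly (b) implies (c).

Now suppose that (a) fails, so that $X$ is infinite-dimensional. After a translation we get a bounded set $A\subset X^*$ such that
\begin{equation}\label{A}
0\in\overline A\quad\mbox{and}\quad A\mbox{ contains no null sequence}.
\end{equation}
The norms of the elements of $A$ are bounded away from zero. Normalizing them and changing signs therefore preserves \eqref{A}, so we may assume that $\|a\|=1$ and $\la a,e\ra\ge0$ for all $a\in A$. The origin has a neighborhood base in $\B^*$ of size at most $\dens(X)$, so we may also assume $|A|\le\dens(X)$. We use \eqref{balls} with $I:=A$.

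{\bf Step~1: (c) fails.} Apply Lemma~\ref{glue} to the half-spaces $\Lambda_a:=\{a\le0\}$. Then $(0,c_{na},a)\in G(\Omega)$ and $\|c_{na}\|\le5\cdot4^{-n}$ for all $n$ and $a$. Since $0\in\overline A$, the set $\Omega$ is not TNC at $0$.

Suppose that $(\ve_k,x_k,x_k^*)\in G(\Omega)$, where $\ve_k\to0$ and $\{x_k^*\}$ is null. For large $k$ estimate \eqref{wall} fails, so $x_k^*$ is a unit $\ve_k$-normal to some $\Lambda_{a_k}$. Then $\|x_k^*-a_k\|\le2\ve_k$, and $\{a_k\}$ is null, contrary to \eqref{A}. Thus $\Omega$ is SNC at every point.

{\bf Step~2: (d) fails.} Define convex $4$-Lipschitz functions $f_{na}$ by
\[
f_{na}(c_{na}+u):=3\la e^*,c_{na}\ra+\max\big\{\la a,u\ra,\;3\la e^*,u\ra+\|u\|\big\}-r_n,
\]
and let $f$ be the pointwise infimum of $3e^*$ and all $f_{na}$. Since $f_{na}>3e^*$ outside $B_{na}$, the infimum is attained everywhere, and $f$ is $4$-Lipschitz. For $u=-te$ with $0<t<r_n/3$ we have
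\[
3\la e^*,u\ra+\|u\|=-2t<\la a,u\ra\le0\quad\mbox{and}\quad(f_{na}-3e^*)(c_{na}+u)\le3t-r_n<0.
\]
So $f$ is affine with gradient $a$ near $c_{na}-te$. Letting $n\to\infty$ gives $A\subset\partial f(0)$.

At each point $x$, one of the defining convex functions majorizes $f$ and agrees with it at $x$. Hence, for some $a\in A$,
\[
\Hat\partial_\ve f(x)\subset\co\big(\{a\}\cup(3e^*+\B^*)\big)+\ve\B^*.
\]
If $0\in\partial f(0)$, there is therefore a null sequence $(1-\lambda_k)a_k+\lambda_k(3e^*+b_k^*)$ with $a_k\in A$, $b_k^*\in\B^*$ and $\lambda_k\in[0,1]$. Its $k$th term is at least $2\lambda_k$ at $e$. Thus $\lambda_k\to0$ and $\{a_k\}$ is null, contrary to \eqref{A}. So $0$ belongs to the closure of $\partial f(0)$ but not to $\partial f(0)$. \h

\begin{Theorem}{\bf(spaces in which SNC implies CEL).}\label{main1} For a Banach space $X$, the following are equivalent:\\[1ex]
{\rm(a)} $X$ is Asplund and $\B^*$ is angelic.\\
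{\rm(b)} A closed subset of $X$ that is SNC at a point is CEL at that point.\\
{\rm(c)} Every closed SNC subset of $X$ is CEL.\\[1ex]
Moreover, every closed TNC subset of $X$ is CEL if and only if $X$ is Asplund.
\end{Theorem}
{\bf Proof.} In view of Theorem~\ref{angel}, Theorem~\ref{known}(b) and \eqref{chain}, it suffices to construct a closed TNC set that is not CEL in a given non-Asplund space $X$. The hyperplane $Y:=\ker e^*$ is not Asplund, so it has an equivalent norm $q\le\|\cdot\|$ satisfying \eqref{rough}. The use of such norms to produce sets without normals is known; see \cite[Section~2.2]{m}. We need one such set for each subspace in the family $I$ of linear spans of finite subsets of a fixed dense set of size $\dens(X)$.

{\bf Step~1: the sets $\Lambda_E$.} Fix $E\in I$. Choose a unit vector $a\in(E+\R e)^\perp$ and $d\in Y$ with $\la a,d\ra=1$ and $\|d\|\le3$. One may take $d:=Px$, where $\la a,x\ra=1$ and $\|x\|\le3/2$. The operator
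\[
Tx:=x+\la a-e^*,x\ra(e-d)
\]
is its own inverse and satisfies $\|T\|\le9$, $Td=e$ and $T^*e^*=a$. In particular, $T(E)\subset Y$.

The restriction of $q$ to the finite-dimensional space $T(E)$ is differentiable at some point $u$. Extend its derivative there to $w^*\in Y^*$ with $\|w^*\|\le1$, and put
\[
\varphi(y):=q(u+y)-q(u)-\la w^*,y\ra,\qquad\psi(x):=\la e^*,x\ra-\varphi(Px).
\]
Then $\varphi$ is $2$-Lipschitz on $Y$, satisfies \eqref{rough} in place of $q$, and $\varphi(y)=o(\|y\|)$ as $y\to0$ in $T(E)$. The function $\psi$ is $5$-Lipschitz, and $\psi(x+te)=\psi(x)+t$. Let $\Gamma:=\{\psi\le0\}$ and $\Lambda_E:=T(\Gamma)$. Finally, let $\Omega$ be given by Lemma~\ref{glue} for the sets $\Lambda_E$, $E\in I$.

{\bf Step~2: $\Omega$ is TNC.} Let $x\in\Gamma$ and $x^*\in\Hat N_\ve(x;\Gamma)$. If $\psi(x)<0$, then $\|x^*\|\le\ve$. Otherwise $x=y+\varphi(y)e$ with $y\in Y$. For $h\in Y$, the two points $y\pm h+\varphi(y\pm h)e$ lie in $\Gamma$ within $3\|h\|$ of $x$. Adding the corresponding inequalities for $x^*$ gives
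\[
\la x^*,e\ra\big(\varphi(y+h)+\varphi(y-h)-2\varphi(y)\big)\le6\ve\|h\|+o(\|h\|),
\]
so $\la x^*,e\ra\le6\ve/\rho$. All directions $b-5e$ with $b\in\B$ are feasible for $\Gamma$ at $x$, and \eqref{feas} yields $\|x^*\|\le(6+30/\rho)\ve$.

The operator $T^*$ maps $\ve$-normals of $\Lambda_E$ to $9\ve$-normals of $\Gamma$. Hence the former have norm at most $M\ve$, where $M:=81(6+30/\rho)$ does not depend on $E$. By Lemma~\ref{glue}(b), every $(\ve,x,x^*)\in G(\Omega)$ with $\ve<1/M$ satisfies \eqref{wall}, and so $|\la x^*,e\ra|\ge1/6$. Thus $\Omega$ is TNC at every point.

{\bf Step~3: $\Omega$ is not CEL at $0$.} Suppose that \eqref{cel} holds at $0$. Put $\eta:=1/200$. Choose $E\in I$ with $C\subset E+\eta\B$, and then $n$ with $c_{nE}\in U$. For small $t>0$ there is $v_t\in C$ with $c_{nE}+t(d/3-v_t)\in\Omega$. By Lemma~\ref{glue}(a), this means for small $t$ that $\psi(te/3-tTv_t)\le0$. Take $v_t'\in E$ with $\|v_t-v_t'\|\le\eta$. The vectors $Tv_t'$ are bounded and lie in $T(E)\subset Y$, so
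\[
0\ge\psi(te/3-tTv_t')-45\eta t=t/3-\varphi(-tTv_t')-45\eta t=(1/3-45\eta)t+o(t).
\]
This is impossible, since $45\eta<1/3$. \h

Two known spaces show where the class in Theorem~\ref{main1} lies.

\begin{Example}{\bf(comparison with WCG spaces and with (R)).} {\rm (a) Let $K$ consist of $0$ and the characteristic functions of all singletons and all initial-segment cylinders in $\{0,1\}^\N$, with the pointwise topology. It is compact, scattered, separable and not metrizable, so $C(K)$ is Asplund and not WCG. As $K$ is a Rosenthal compactum, so is the dual ball of $C(K)$ by \cite{god}, and this ball is angelic by \cite{bft}. Thus SNC and CEL agree in $C(K)$.

(b) Let $X\subset\ell^\infty$ be the closed span of $c_0$ and the characteristic functions of the members of an infinite maximal almost disjoint family $\mathcal A$ of subsets of $\N$; cf.\ \cite{amr}. The coordinate functionals cluster at $0$, and by maximality they have no null subsequence. So $X$ contains a closed SNC set that is not CEL. No such set is convex, by Corollary~\ref{suff}, because $X/c_0\cong c_0(\mathcal A)$ has angelic dual ball.}
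\end{Example}

\section{Convex Sets and Corson's Property}

The sets of Section~4 are not convex, and the last example shows that this cannot be avoided. Convex counterexamples come from a different construction.

\begin{Lemma}{\bf(a consequence of Pol's theorem).}\label{polset} If $X$ fails {\rm(C)}, there is a bounded set $A\subset X^*\setminus\{0\}$ such that:\\[1ex]
{\rm(a)} Every countable subset of $A$ lies in a compact convex subset of $A$.\\
{\rm(b)} $A\cap Z^\perp\ne\emp$ for every separable $Z\subset X$.
\end{Lemma}
{\bf Proof.} By Theorem~\ref{known}(c) and a translation, some bounded convex set $A_0$ has $0$ in its closure but not in the closure of any countable subset. Let $A$ be the union of the sets $\overline{\co}(D)$ over all countable $D\subset A_0$. Rational convex combinations are dense in $\overline{\co}(D)$, so $0\notin A$, and (a) is clear. For (b), take a cluster point of a sequence in $A_0$ that tends to zero on a countable dense subset of $Z$. \h

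The next lemma is a convex version of the theorem of Juh\'asz and Szentmikl\'ossy \cite{js} on convergent free sequences. The division into cases and the ultrafilter argument in Case~2 are adapted from their proof. Sequences of nonzero functionals with property (a) alone were derived from their theorem in \cite[Lemmas~23 and 24]{gk}. We need to keep the positivity in (b) as well.

\begin{Lemma}{\bf(long null sequences with positive initial segments).}\label{free} If $X$ fails {\rm(C)}, there are $y_\al^*\in\B^*$ and $z_\beta\in X$, for $\al,\beta<\omega_1$, such that:\\[1ex]
{\rm(a)} For each $x\in X$, we have $\la y_\al^*,x\ra=0$ for all but countably many $\al$.\\
{\rm(b)} $\la y_\al^*,z_\beta\ra\ge0$ for all $\al,\beta$, and $\la y_\al^*,z_\beta\ra\ge1$ if $\al<\beta$.
\end{Lemma}
{\bf Proof.} By rescaling, it suffices to find a bounded family $\{y_\al^*\}$ with these properties.

{\bf Case~1: $X$ contains $\ell^1(\omega_1)$.} Let $\{z_\beta\}$ be the unit vector basis of such a copy. Let $\mu$ be the product of Lebesgue measures on $[0,1]^{\omega_1}$, and put $E_{\al n}:=\{t\;|\;t_\al\le2^{-n}\}$. Fix a free ultrafilter $\mathcal U$ on $\N$ and define functionals of norm at most $2$ on $L^\infty(\mu)$ by
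\[
\phi_\al(f):=\lim_{n,\,\mathcal U}\,2^n\int_{E_{\al n}}f\,d\mu-\int f\,d\mu.
\]
Each $f$ has a representative depending on countably many coordinates, and $\phi_\al(f)=0$ for all other $\al$ by independence.

For $\beta<\omega_1$, choose distinct integers $n_\al\ge2$, $\al<\beta$, and let $g_\beta$ be twice the characteristic function of $\bigcup_{\al<\beta}E_{\al n_\al}$. Then $\int g_\beta\,d\mu\le1$. Hence $\phi_\al(g_\beta)\ge1$ for $\al<\beta$, while $\phi_\al(g_\beta)=0$ for $\al\ge\beta$. The assignment $z_\beta\mapsto g_\beta$ defines a bounded operator on the copy of $\ell^1(\omega_1)$. Extend it to $T\colon X\to L^\infty(\mu)$ and put $y_\al^*:=T^*\phi_\al$.

{\bf Case~2: $X$ does not contain $\ell^1(\omega_1)$.} Take $A$ from Lemma~\ref{polset}. We choose $x_\beta\in X$ and $u_\beta^*\in A$ recursively so that
\begin{equation}\label{tri}
\la u_\al^*,x_\beta\ra\ge1\;\mbox{ for }\al<\beta,\qquad\la u_\al^*,x_\beta\ra=0\;\mbox{ for }\al\ge\beta.
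\end{equation}
At stage $\beta$, the earlier $u_\al^*$ lie in a compact convex set missing $0$, and separation gives $x_\beta$. Then Lemma~\ref{polset}(b) gives $u_\beta^*$.

Let $K_\gamma$ be the closure of $\{u_\al^*\;|\;\al\ge\gamma\}$, and let $K:=\bigcap_{\gamma<\omega_1}K_\gamma$, a nonempty compact set. A continuous map of $K$ onto $[0,1]^{\omega_1}$ would extend by Tietze's theorem to a multiple of $\B^*$, contrary to Theorem~\ref{known}(d). So Theorem~\ref{known}(e) provides a point $p^*\in K$ and relatively open sets $V_n\subset K$. Choose open sets $W_n\subset X^*$ that meet $K$ and satisfy $\overline{W_n}\cap K\subset V_n$. As $U$ runs over the open neighborhoods of $p^*$ in $X^*$, the sets
\[
J(U):=\big\{n\in\N\;\big|\;\overline{W_n}\cap K\subset U\big\}
\]
are nonempty and form a filter base. Let $\mathcal U$ be an ultrafilter on $\N$, possibly principal, that contains them all. Since $W_n$ meets $K_\al$, there is $\xi(n,\al)\ge\al$ with $u^*_{\xi(n,\al)}\in W_n$. Put
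\[
v_\al^*:=\lim_{n,\,\mathcal U}u^*_{\xi(n,\al)},\qquad y_\al^*:=v_\al^*-p^*.
\]

Fix an open neighborhood $U$ of $p^*$. For $n\in J(U)$, the decreasing compact sets $(K_\gamma\cap\overline{W_n})\setminus U$ have empty intersection. So one of them, with index $\gamma_n$, is empty. If $\al$ exceeds the countable ordinal $\sup_{n\in J(U)}\gamma_n$, then $u^*_{\xi(n,\al)}\in U$ for all $n\in J(U)$, and hence $v_\al^*\in\overline U$. This shows that $y_\al^*\to0$ as $\al\to\omega_1$. A real $\omega_1$-sequence converging to zero is eventually zero, which proves (a).

By \eqref{tri}, the functional $p^*\in K_\gamma$ vanishes at $x_\gamma$ for every $\gamma$. Given $\beta$, choose $\gamma<\omega_1$ larger than all $\xi(n,\al)$ with $n\in\N$ and $\al<\beta$. Then $z_\beta:=x_\gamma$ satisfies (b) by \eqref{tri}. \h

Borwein and Vanderwerff \cite{bv} used triangular systems such as \eqref{tri} to build closed convex sets with empty quasi-relative interior. Property (a) of Lemma~\ref{free} is what makes the set below normally compact.

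\begin{Theorem}{\bf(characterizations of property (C)).}\label{main2} For a Banach space $X$, the following are equivalent:\\[1ex]
{\rm(a)} $X$ has {\rm(C)}.\\
{\rm(b)} Every closed convex CNC subset of $X$ has nonempty relative interior.\\
{\rm(c)} Every closed convex subset of $X$ that contains a translate of each countable subset of $\B$ has nonempty interior.\\[1ex]
If $X$ fails {\rm(C)}, it contains a closed convex cone $\Omega$ with $\qri(\Omega)=\emp$ that is CNC, hence SNC, and contains a translate of every bounded countable set.
\end{Theorem}
{\bf Proof.} (a)$\Longrightarrow$(c): For such a set $\Omega$, any countably many of the sets $\Omega-b$, $b\in\B$, have a common point. By (C) they all have a common point $z$, and then $z+\B\subset\Omega$.

(a)$\Longrightarrow$(b): Let $\Omega$ be nonempty, closed and convex with $\ri(\Omega)=\emp$, and define $s$ and $S$ by \eqref{S}. By Theorem~\ref{known}(a) and Lemma~\ref{supp}, we have $(0,0)\in\overline S$. We must find a countable subset of $S$ with $(0,0)$ in its closure. If $(0,0)$ lies even in the weak closure of $S$, Kaplansky's theorem provides one.

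Otherwise $S$ is covered by finitely many half-spaces $\{(x^*,r)\;|\;\la x^{**},x^*\ra+cr\ge1\}$ with $x^{**}\in X^{**}$ and $c\in\R$. One of them contains a net in $S$ converging weak$^*$ to $(0,0)$. For the corresponding $x^{**}$, the origin lies in the closure of the bounded convex set
\[
Q:=\big\{(x^*,r)\;\big|\;\|x^*\|\le1,\;s(x^*)\le r\le1,\;\la x^{**},x^*\ra\ge1/2\big\}.
\]
By Theorem~\ref{known}(c), it lies in the closure of a countable subset of $Q$. Divide each pair $(x^*,r)$ in this subset by $\|x^*\|$, and discard the resulting pairs whose second coordinate exceeds $1$. Since $\|x^*\|$ is bounded away from zero on $Q$, this gives the required subset of $S$.

It remains to construct the cone when (C) fails, since it violates both (b) and (c). With the notation of Lemma~\ref{free}, put
\[
\Omega:=\big\{x\in X\;\big|\;\la y_\al^*,x\ra\ge0\;\mbox{ for all }\al<\omega_1\big\}.
\]
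Let $D\subset\B$ be countable, and choose $\beta$ such that $y_\al^*\in D^\perp$ for all $\al\ge\beta$. Lemma~\ref{free}(b) and $\|y_\al^*\|\le1$ give
\begin{equation}\label{transl}
z_\beta+D\subset\Omega.
\end{equation}
As $\Omega$ is a cone, it contains a translate of every bounded countable set.

Take $\ox=0$ in \eqref{S}, and let $(x_k^*,r_k)\in S$ for $k\in\N$. Each $x_k^*$ is bounded above on the cone $\Omega$ and is therefore nonpositive on it. Choose a countable $D\subset\B$ with $\sup_{v\in D}\la x_k^*,v\ra=1$ for all $k$. Then \eqref{transl} gives $\la x_k^*,z_\beta\ra\le-1$ for all $k$. By Lemma~\ref{supp}, the set $\Omega$ is CNC.

Finally, given $x\in\Omega$, choose $\al$ with $\la y_\al^*,x\ra=0$. Then $-y_\al^*\in N(x;\Omega)$. On the other hand, $y_\al^*\notin N(x;\Omega)$, because $z_{\al+1}\in\Omega$ and $\la y_\al^*,z_{\al+1}-x\ra\ge1$. So $N(x;\Omega)$ is not a subspace, and $x\notin\qri(\Omega)$. \h

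\section{Further Results on Convex SNC Sets}

By Theorem~\ref{main2}, property (R) implies (C). We now examine the converse. Recall that $\mathfrak p$ is the least size of a family of subsets of $\N$ whose finite intersections are infinite, but for which no infinite set is contained, up to a finite set, in every member. Martin's axiom with the negation of the continuum hypothesis (CH) implies $\aleph_1<\mathfrak p$.

\begin{Corollary}{\bf(classes in which (R) and (C) agree).}\label{agree} Suppose that $X$ has a Markushevich basis or that $\dens(X)<\mathfrak p$. Then $X$ has {\rm(R)} if and only if it has {\rm(C)}.
\end{Corollary}
{\bf Proof.} Let $X$ have (C). If $X$ has a Markushevich basis, then $\B^*$ is a Corson compactum by \cite{vwz}. It is therefore angelic, and Corollary~\ref{suff} applies.

If $\dens(X)<\mathfrak p$, then $(0,0)$ has a neighborhood base of size less than $\mathfrak p$ in $\B^*\times[0,1]$. By the definition of $\mathfrak p$, each countable subset of $S$ with $(0,0)$ in its closure contains a sequence converging to $(0,0)$. Thus closed convex SNC sets are CNC by Lemma~\ref{supp}, and Theorem~\ref{main2} applies. \h

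A consistent example of a space with (C) but without (R) can be read off from a forcing construction of Brech, described in \cite[Section~1]{mp}. The following example needs only CH. The idea of diagonalizing under CH against sequences of probability measures also appears in \cite{amr}.

\begin{Theorem}{\bf(a space with (C) but without (R)).}\label{ch} Assume CH. There is an Asplund Banach lattice of density $\aleph_1$ with property {\rm(C)} whose positive cone is SNC and has empty quasi-relative interior.
\end{Theorem}
{\bf Proof.} By CH, we can list all sequences of nonnegative unit vectors in $\ell^1(\omega_1)$ as $\{m_k^\al\}_{k\in\N}$, $\al<\omega_1$, with each sequence occurring uncountably often.

{\bf Step~1: construction.} We define functions $f_\al\colon\omega_1\to[0,1]$ recursively, so that
\[
f_\al\le1/2\;\mbox{ on }[0,\al),\qquad f_\al(\al)=1,\qquad f_\al=0\;\mbox{ on }(\al,\omega_1).
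\]
Let $X_\al$ be the closed vector sublattice of $\ell^\infty(\omega_1)$ generated by the $f_\xi$ with $\xi<\al$. It is separable, and its elements vanish on $[\al,\omega_1)$. Let $g_\al\in X_\al$ be a sum of all these $f_\xi$ with positive summable coefficients, so that $g_\al>0$ on $[0,\al)$.

Suppose that all $m_k:=m_k^\al$ are supported in $[0,\al)$ and that $\la m_k,g_\al\ra\to0$. Choose $k_1<k_2<\cdots$ with $\la m_{k_j},g_\al\ra\le1/(4j)$, and finite sets $F_j\subset[0,\al)$ on which $m_{k_j}$ has mass at least $3/4$. Define, pointwise,
\[
h_j:=\Big(\max_{\xi\in F_j}f_\xi-jg_\al\Big)^+\in X_\al,\qquad f_\al:=\chi_{\{\al\}}+\frac12\sup_jh_j.
\]
Since $\la m_{k_j},h_j\ra\ge3/4-1/4$, we have
\begin{equation}\label{kill}
\la m_{k_j}^\al,f_\al\ra\ge1/4\quad\mbox{for all }j.
\end{equation}
In all other cases put $f_\al:=\chi_{\{\al\}}$. The function $h_j$ vanishes where $g_\al\ge1/j$, so in every case
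\begin{equation}\label{local}
\mbox{for each }\delta>0,\;f_\al\mbox{ agrees on }\{g_\al>\delta\}\mbox{ with an element of }X_\al.
\end{equation}
The union $X:=\bigcup_{\al<\omega_1}X_\al$ is a closed sublattice of $\ell^\infty(\omega_1)$ of density $\aleph_1$.

{\bf Step~2: limits along ultrafilters.} Let $\mathcal U$ be a free ultrafilter on $\omega_1$, and put $L(f):=\lim_{\mathcal U}f$. We claim that
\begin{equation}\label{half}
|L(f)|\le\|f\|/2\quad\mbox{for all }f\in X.
\end{equation}
The functional $L$ is a lattice homomorphism, so it vanishes on $X$ if it vanishes at all $f_\al$. Otherwise let $\beta$ be least with $t:=L(f_\beta)>0$. Since $\mathcal U$ is free, $t\le1/2$. It suffices to show that $L(f)=tf(\beta)$ on $X$.

The functions satisfying this equality form a closed sublattice, which contains $f_\al$ for $\al\le\beta$. Let $\al>\beta$, and assume inductively that it contains $X_\al$. Then $L(g_\al)=tg_\al(\beta)>0$. For $\delta:=tg_\al(\beta)/2$, the set $\{g_\al>\delta\}$ belongs to $\mathcal U$ and contains $\beta$. Now \eqref{local} gives $L(f_\al)=tf_\al(\beta)$, which completes the induction.

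{\bf Step~3: the dual space.} Extend $x^*\in X^*$ to $\ell^\infty(\omega_1)$ with the same norm. The extension is a Radon measure $m+\nu$ on the Stone--\v{C}ech compactification of the discrete set $\omega_1$, where $m\in\ell^1(\omega_1)$ and $\nu$ is carried by the free ultrafilters. By \eqref{half},
\[
\|m\|_1+\|\nu\|=\|x^*\|\le\|m\|_1+\|\nu\|/2.
\]
So $\nu=0$, and $x^*$ is represented by $m$ with $\|m\|_1=\|x^*\|$. If $x^*\ge0$, then $\|x^*\|=\sup\{\la m,f\ra\;|\;f\in X,\;0\le f\le1\}\le\|m^+\|_1$, whence $m\ge0$. Each $X_\al^*$ is a continuous image of $\ell^1([0,\al))$ and is thus norm separable. Every separable subspace of $X$ lies in some $X_\al$, so $X$ is Asplund.

We also note that if $x^*\in X_\al^\perp$, then $m=0$ on $[0,\al)$. Indeed, for a finite set $F\subset[0,\al)$ put
\[
f:=\max\{f_\xi\;|\;\xi\in F,\;m(\xi)>0\}-\max\{f_\xi\;|\;\xi\in F,\;m(\xi)<0\}\in X_\al,
\]
where $\max\emp:=0$. Then $|f|\le1$ and $mf\ge|m|/2$ on $F$. So $\la m,f\ra=0$ gives $\frac12\sum_F|m|\le\sum_{[0,\al)\setminus F}|m|$, and we let $F$ increase to $[0,\al)$.

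{\bf Step~4: $X$ has (C).} Otherwise take $A$ from Lemma~\ref{polset}, and put
\[
d_\al:=\inf\big\{\|a\|\;\big|\;a\in A\cap X_\al^\perp\big\},\qquad d:=\sup_\al d_\al.
\]
Part (a) of that lemma and $0\notin A$ give $d>0$, while part (b) gives $d<\infty$. Fix $\al_1$ with $d_{\al_1}>3d/4$. Recursively choose $a_k\in A\cap X_{\al_k}^\perp$ with $\|a_k\|\le3d/2$, and then $\al_{k+1}>\al_k$ above the support of the vector representing $a_k$. By Step~3 these supports are pairwise disjoint.

By \eqref{half}, the set $\{|f|>1/2+\delta\}$ is finite whenever $f\in X$, $\|f\|\le1$ and $\delta>0$. Hence $\limsup_k|\la a_k,f\ra|\le3d/4$ for all such $f$. A cluster point of $\{a_k\}$ therefore has norm at most $3d/4<d_{\al_1}$. But it belongs to $A\cap X_{\al_1}^\perp$, a contradiction.

{\bf Step~5: the positive cone $X_+$.} If $X_+$ is not SNC, Lemma~\ref{supp} gives, after a change of sign, a null sequence of positive unit functionals. By Step~3 it is represented by nonnegative unit vectors $m_k\in\ell^1(\omega_1)$. Choose $\al$ above their supports with $m_k^\al=m_k$ for all $k$. Then $\la m_k,g_\al\ra\to0$, so \eqref{kill} holds, and the sequence is not null. Thus $X_+$ is SNC.

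Each $f\in X_+$ vanishes at some $\al$. Evaluation at $\al$ attains its minimum over $X_+$ at $f$ and equals $1$ at $f_\al\in X_+$. So $N(f;X_+)$ is not a subspace, and $\qri(X_+)=\emp$. \h

\begin{Corollary}{\bf(independence).}\label{indep} If ZFC is consistent, the following statement is independent of it: a Banach space of density $\aleph_1$ has property {\rm(C)} if and only if each of its closed convex SNC subsets has nonempty relative interior. The same holds for the statement restricted to Asplund spaces.
\end{Corollary}
{\bf Proof.} By Corollary~\ref{agree}, the statement holds if $\aleph_1<\mathfrak p$. By Theorem~\ref{ch}, it fails under CH for an Asplund space. \h

\end{document}
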